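\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\Int}{Int}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bP}{\mathbf{P}}

\title{On the Uniqueness of the Transitive Disc Game:\\ One Unbeaten Player Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The normal decomposition writes a symmetric zero-sum game as a sum of orthogonal disc games. Bertrand, Czarnecki and Gidel showed that at most one of these is transitive, by classifying disc games geometrically and then applying hyperplane separation. We give a proof of a few lines that needs neither step and quotes no result. In a transitive component the player with the most wins is unbeaten, and the theorem can be read off that player's row. We also show that a nondegeneracy assumption, used in the original proof but absent from its statement, cannot be dropped. Without it, the same idea proves that orthogonal transitive games of any rank involve disjoint sets of players.
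\end{abstract}

\section{INTRODUCTION}

A rating system tries to order players by strength, although the results of a game may contain cycles. One way to separate order from cycles is to write the matrix of log-odds as a sum of orthogonal rank-two matrices, called disc games \citep{Balduzzi2018,Balduzzi2019}. The main theorem of \citet[Theorem~2]{Bertrand2023} states that at most one term of this sum is transitive. It is what allows them to speak of \emph{the} transitive component of a game and to base a rating on it.

Their proof represents the players of a disc game as points in the plane and has four steps:
\begin{enumerate}
\item An analysis in polar coordinates shows that a transitive disc game cannot have the origin in the interior of the convex hull of its players. The origin is assumed not to lie on the border.
\item The hyperplane separation theorem gives a direction in which all the players have a positive coordinate.
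\item A change of basis that preserves the game turns one of its two defining vectors into a positive vector.
\item Two positive vectors cannot be orthogonal.
\end{enumerate}
Nearly all the work goes into constructing the positive vector. This suggests a question:
\begin{center}
\emph{does a transitive game already display a suitable vector among its rows?}
\end{center}
It does, and this has two consequences.
\begin{itemize}
\item We prove the theorem (Theorem~\ref{thm:main}) with steps 1--3 replaced by a count of wins. The border assumption is needed for one component only.
\item We show that the theorem is false if the border assumption is omitted (Example~\ref{ex:two}), and we prove a version that needs no such assumption and holds in every rank (Theorem~\ref{thm:general}).
\end{itemize}
Section~\ref{sec:background} fixes the definitions and the hypothesis of the theorem. Section~\ref{sec:approach} states the results, whose complete proofs make up Appendix~\ref{app:proofs}.

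\paragraph{Notation}
The players are the elements of $[n]=\{1,\dots,n\}$. We write $\bw\ge 0$ when every entry of $\bw$ is nonnegative. The map $\logit(x)=\log\frac{x}{1-x}$ acts on matrices entrywise. For a closed set $U\subset\mathbb{R}^2$, $\Int(U)$ is its interior in $\mathbb{R}^2$ and $U\setminus\Int(U)$ is its border.

\paragraph{Related Work}
The closest work is \citet{Bertrand2023}. The theorem is theirs, as is the idea of setting a sign condition against orthogonality, and theirs is the only earlier proof we know. \citet{Vadori2023} recall the same argument, and they use orthogonality to a positive vector to force components to be cyclic. The convex hull criterion for transitivity also appears in \citet{Lechon2025}.

Two of our ingredients have been used for other purposes. Choosing a player with the most wins is the classical device of \citet{Landau1953} for tournaments. The observation that a player who beats the others confines their embeddings to a half-space appears in \citet[proof of Lemma~2]{Rajkumar2021}, who study tournaments of low rank. What we add is that the row of such a player also serves as a set of convex weights in every other component. A nonnegative vector is then enough, and no separation argument is needed.

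\section{BACKGROUND}
\label{sec:background}

\subsection{Games and their Disc Components}

A symmetric zero-sum game is given by winning probabilities $P_{ij}=1-P_{ji}$, for $i,j\in[n]$. We take them in $(0,1)$, so that the skew-symmetric matrix $\bA=\logit(\bP)$ is defined. Since $P_{ij}>1/2$ exactly when $A_{ij}>0$, we work with $\bA$ and call any real skew-symmetric matrix a game.

\begin{definition}[Transitive Game]
In a game $\bA$, player $i$ \emph{beats} $j$ if $A_{ij}>0$. The game is \emph{transitive} if $h$ beats $j$ whenever $h$ beats $i$ and $i$ beats $j$.
\end{definition}

This is the notion of \citet[Definition~2.2]{Bertrand2023}. It allows ties.

\begin{definition}[Disc Game]
The \emph{disc game} of $\bu,\bv\in\mathbb{R}^n$ is $\bD(\bu,\bv)=\bu\bv^\top-\bv\bu^\top$. Its \emph{hull} is the convex hull $U=\hull\{(u_j,v_j):j\in[n]\}$.
\end{definition}

\begin{definition}[Normal Decomposition]
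A \emph{normal decomposition} of $\bA$ is an expression $\bA=\sum_{l=1}^k\bD(\bu^{(l)},\bv^{(l)})$ in which the $2k$ vectors are pairwise orthogonal. Its nonzero terms are its \emph{components}.
\end{definition}

Every real skew-symmetric matrix has a normal decomposition \citep[\S8.16]{Greub1975}. Our results concern a given decomposition, so the proofs do not use this fact. Discarding the zero terms is only a convenience, as explained after the proof of Theorem~\ref{thm:main}.

\subsection{The Border Assumption and its Necessity}

\citet{Bertrand2023} assume that
\begin{equation}
\text{the origin is not on the border of the hull of the disc game.}
\tag{H}\label{eq:H}
\end{equation}
They state this in their Proposition~1 and invoke it in the proof of their Proposition~2, from which their Theorem~2 is deduced. The statement of that theorem does not repeat \eqref{eq:H}. It must nevertheless be read as including it, as the next example shows.

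\begin{example}[Two Transitive Components]
\label{ex:two}
Let $\bA$ be the sum of the three disc games defined by the pairwise orthogonal vectors
\begin{align*}
\bu^{(1)}&=(1,0,-1,0,0,0), & \bv^{(1)}&=(1,1,1,0,0,0),\\
\bu^{(2)}&=(0,0,0,2,0,-2), & \bv^{(2)}&=(0,0,0,1,1,1),\\
\bu^{(3)}&=(1,-2,1,0,0,0), & \bv^{(3)}&=(0,0,0,1,-2,1).
\end{align*}
In the first component, $i$ beats $j$ exactly when $1\le i<j\le 3$. In the second, $i$ beats $j$ exactly when $4\le i<j\le 6$. Both are transitive, and both hulls have the origin as a vertex.
\end{example}

The game $\bA$ itself has no ties between distinct players. Nor does the example depend on the choice of decomposition. In any normal decomposition, $-\bA^2$ acts on the plane spanned by a component $(\bu,\bv)$ as multiplication by $\|\bu\|^2\|\bv\|^2$. Here these eigenvalues are $6$, $24$ and $36$. They are distinct, so $\bA$ determines the three planes and hence the three components.

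\section{PROPOSED APPROACH}
\label{sec:approach}

The argument has the following plan.
\begin{itemize}
\item Section~\ref{sub:row} finds a nonnegative row in a transitive game.
\item Section~\ref{sub:unique} reads the uniqueness theorem off this row.
\item Section~\ref{sub:general}, which that theorem does not need, treats games that may violate \eqref{eq:H}.
\end{itemize}
For a component with hull $U$, and any other component with hull $U'$, the proof runs
\[
\text{transitive}
\;\xrightarrow{\ \text{most wins}\ }\;
\text{a nonzero row } \bw\ge 0
\;\longrightarrow\;
\begin{cases}
(0,0)\notin\Int(U),\\
(0,0)\in U'.
\end{cases}
\]

\subsection{The Row of an Unbeaten Player}
\label{sub:row}

Transitivity enters only through the following elementary fact.

\begin{proposition}[Every Beaten Player Loses to an Unbeaten One]
\label{prop:row}
Let $\bA$ be a transitive game in which some player beats $p$. Then there is a player $i$ with $A_{ip}>0$ and $A_{ij}\ge 0$ for all $j\in[n]$.
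\end{proposition}

The player $i$ is the one with the most wins among those who beat $p$.

\subsection{Uniqueness of the Transitive Component}
\label{sub:unique}

\begin{theorem}[At Most One Transitive Disc Game]
\label{thm:main}
Let $\bP$ be the payoff matrix of a symmetric zero-sum game, and fix a normal decomposition of $\logit(\bP)$. If a component is transitive and satisfies \eqref{eq:H}, then no other component is transitive. In particular, if all components satisfy \eqref{eq:H}, at most one is transitive.
\end{theorem}

The last sentence is the theorem of \citet{Bertrand2023}. The proof uses the row $\bw=u_i\bv-v_i\bu$ of an unbeaten player twice. Its signs say that the players of its own component lie in a half-plane through the origin. Its orthogonality to another component says that, there, the origin is the average of the players with weights $w_j$. Two transitive components would thus each have the origin in their hull but not in its interior.

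\subsection{Beyond the Border Assumption}
\label{sub:general}

Call a player \emph{active} in a game if the player's row is nonzero.

\begin{theorem}[Orthogonal Transitive Games Share No Active Player]
\label{thm:general}
Let $\bA$ and $\bB$ be transitive games on $[n]$, of any rank, with $\bA\bB^\top=0$. Then no player is active in both. In particular, the transitive components of any normal decomposition have pairwise disjoint sets of active players.
\end{theorem}

Thus a transitive component in which everyone is active, for instance one without ties, is the only transitive component. Uniqueness can fail only as in Example~\ref{ex:two}, where the components rank separate groups of players.

The conclusion is sharp. Take any disjoint sets $S_1,\dots,S_k\subset[n]$ with at least two elements each. Let $\bv^{(l)}$ be the indicator vector of $S_l$, and let $\bu^{(l)}$ be a nonzero vector supported in $S_l$ whose entries sum to zero. These $2k$ vectors are pairwise orthogonal. The $l$-th disc game has entries $u^{(l)}_i-u^{(l)}_j$ on $S_l\times S_l$ and zero elsewhere, so it is transitive and its set of active players is $S_l$.

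\section{CONCLUSION}

The uniqueness of the transitive disc game follows from a single row, found by counting wins. The proof constructs no cycle and uses no angles, separation theorem or reparametrization. The same rows show what happens in the degenerate case: there may be several transitive components, but they involve disjoint sets of players.

\paragraph{Limitation}
We bypass the classification of disc games in \citet{Bertrand2023} and do not reprove it. Our results also say nothing about existence: even a transitive game can have no transitive component \citep[Proposition~1]{Vadori2023}.

\appendix
\section{PROOFS OF THE PROPOSITION AND THEOREMS}
\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:row}]
Among the players who beat $p$, let $i$ have the most wins. A player who beat $i$ would also beat everyone whom $i$ beats, including $p$, and would have at least one more win, namely over $i$. So nobody beats $i$.
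\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bD(\bu,\bv)$ be a transitive component and $\bD(\bu',\bv')$ another component, with hulls $U$ and $U'$. Since $\bD(\bu,\bv)\neq0$, Proposition~\ref{prop:row} gives it a nonzero row $\bw=u_i\bv-v_i\bu\ge0$.
\begin{enumerate}
\item[(a)] The linear form $(x,y)\mapsto u_iy-v_ix$ takes the value $w_j$ at $(u_j,v_j)$. It is therefore nonzero, and nonnegative on $U$, so $(0,0)\notin\Int(U)$.
\item[(b)] The vector $\bw$ is orthogonal to $\bu'$ and $\bv'$, that is, $\sum_j w_j\,(u'_j,v'_j)=(0,0)$. Dividing by $\sum_j w_j>0$ gives $(0,0)\in U'$.
\end{enumerate}
If the second component is also transitive, then (b) with the roles exchanged gives $(0,0)\in U$. By (a), the origin is on the border of $U$, so the first component violates \eqref{eq:H}.
\end{proof}

\paragraph{Zero Terms}
The last sentence of Theorem~\ref{thm:main} remains true if zero terms satisfying \eqref{eq:H} are counted as components. Since $\bD(\bu,\bv)\bv=\|\bv\|^2\bu$, such a term has a zero vector, say $\bv=0$. Its hull has empty interior, so the conclusion of (a) holds, and \eqref{eq:H} forces all the $u_j$ to have the same strict sign. Then (b) holds with $\bw=\pm\bu$.

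\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose that $p$ is active in both games. Negating $\bA$ or $\bB$ reverses all of its results and preserves the hypotheses, so we may assume that $p$ is beaten in each game. Proposition~\ref{prop:row} gives a nonnegative row $i$ of $\bA$ and a nonnegative row $j$ of $\bB$ with $A_{ip}>0$ and $B_{jp}>0$. Then
\[
0=(\bA\bB^\top)_{ij}=\sum_m A_{im}B_{jm}\ \ge\ A_{ip}B_{jp}>0,
\]
a contradiction. Finally, the rows of $\bD(\bu,\bv)$ lie in the span of $\bu$ and $\bv$, so any two distinct components $\bA$ and $\bB$ of a normal decomposition satisfy $\bA\bB^\top=0$.
\end{proof}

\end{document}
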